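\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\XX}{\mathcal X}
\newcommand{\NN}{\mathcal N}
\newcommand{\TT}{\mathcal T}
\newcommand{\JB}{\mathbf{J_B}}
\newcommand{\bB}{\mathbf B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Tight Deterministic Gradient Complexity for Convex Composite Optimization with a Nonlinear Inner Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The C-FISTA algorithm of Garner and Zhang minimizes $H(\bB(x))+R(x)$ for a nonlinear map $\bB$ such that $H\circ\bB$ is convex. Its rate involves the gradient Lipschitz constant $L$ of the convex function $H$, the sum $r$ of the squared Lipschitz constants of the components of $\bB$, and the constant $\xi$ of a two-point condition which limits the nonlinearity of $\bB$. We determine the best dimension-free dependence on these constants. If $0\le\xi\le rL$ and a solution lies within distance $D$ of the starting point, then the optimal worst-case error of a deterministic method after $k$ evaluations of $H\circ\bB$ and its gradient is, up to absolute constants,
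\[
\frac{rL\,D^2}{k^3}+\frac{(rL)^{2/3}\xi^{1/3}D^2}{k^2}.
\]
The lower bound comes from a convex function smoothed at three scales, which factors through an inner map that follows only a few coordinates closely at any point. The matching method uses expensive subproblems, but it improves the evaluation bound of C-FISTA, with $r$ as defined above, by the sixth root of a condition number.
\end{abstract}

%============================================================
\section{Introduction}
%============================================================
Consider the composite optimization model
\begin{equation}\label{model}
\begin{array}{ll}
\min & F(x):=H(\bB(x))+R(x)\\
\text{s.t.} & x\in\XX\subseteq\RR^n,
\end{array}
\end{equation}
in which the set $\XX$ is closed and convex, the functions $H:\RR^m\to\RR$ and $R:\RR^n\to\RR$ are convex, and $f:=H\circ\bB$ is smooth and convex on $\XX$. An affine inner map $\bB$ gives the Lasso and logistic regression models to which FISTA \cite{BT09} is commonly applied. Garner and Zhang \cite{GZ23} allow $\bB$ to be nonlinear. They measure its size by the sum $r$ of the squared Lipschitz constants of its components, and its nonlinearity by a constant $\xi$ in an inequality between the Jacobians at two arbitrary points. If $H$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $\bB$ multiplies squared distances by at least $\tau$, and $\tau\mu>\xi$, then their algorithm C-FISTA converges linearly with factor $1-\sqrt{(\tau\mu-\xi)(rL-\xi)}/(rL)$. They ask whether these conditions can be weakened.

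The square root in this rate is unavoidable if $r$ only bounds the squared operator norm of the Jacobian \cite{NY83,N04}. However, $r$ also bounds the squared Frobenius norm, and for linear maps such information is known to help. Conjugate gradients benefit when few eigenvalues are large \cite{AL86}. Liu {\it et al.}\ \cite{L23} show that, up to logarithms, the gradient complexity of quadratics with bounded trace obeys a cube-root law; their extension beyond quadratics requires a Lipschitz Hessian, as does the accelerated quasi-Newton method of \cite{JM23}. For matrix games, Karmarkar, O'Carroll and Sidford \cite{KOS26} use a Frobenius bound to nearly match lower bounds of Kornowski and Shamir. Nonlinear compositions are studied by Drusvyatskiy and Paquette \cite{DP19} in terms of operator norms.

In this paper we find how much of the cube-root law survives when the inner map is nonlinear. Since $f$ has smoothness constant $rL+\xi$, one might expect the two constants to be charged separately, for an error of order $rL/k^3+\xi/k^2$ after $k$ gradients. We show that this is false. The constants interact, and the coefficient of $1/k^2$ is $(rL)^{2/3}\xi^{1/3}$. To our knowledge, neither an upper nor a lower bound of this form has appeared before.

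\subsection{Main Contributions}
Suppose that $0\le\xi\le rL$ and that a minimizer lies within distance $D$ of the starting point. For an accuracy $\varepsilon>0$, put
\begin{equation}\label{N}
\NN(\varepsilon):=\left(\frac{rLD^2}{\varepsilon}\right)^{1/3}\left(1+\frac{\xi D^2}{\varepsilon}\right)^{1/6}.
\end{equation}

Our first and principal contribution is a lower bound (Theorem~\ref{thm:lower}). For $\varepsilon$ below a constant multiple of $rLD^2$, every deterministic method needs $\Omega(\NN(\varepsilon))$ evaluations of $(f,\nabla f)$. The hard instances are unconstrained, have $R=0$ and dimension $O(\NN(\varepsilon))$, and satisfy all four assumptions of \cite{GZ23} with some small $\tau,\mu>0$. They need not satisfy $\tau\mu>\xi$.

Our second contribution is a deterministic method which uses $O(\NN(\varepsilon))$ evaluations (Theorem~\ref{thm:upper}), so the lower bound is tight with no logarithmic loss. The method needs neither $\mu>0$ nor $\tau>0$. It is a statement about evaluations only: its subproblems cost much more than the proximal step of C-FISTA.

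Our third contribution concerns linear convergence (Corollary~\ref{cor:linear}). Under the hypotheses of C-FISTA, restarting our method lowers the bound on the evaluations per digit by a factor of order $(rL/(\tau\mu))^{1/6}$.

\subsection{Organization of the Paper}
Section~\ref{sec:alg} lists the assumptions, describes the method and proves the upper bound. Section~\ref{sec:lower}, which can be read right after Section~\ref{sec:disc}, constructs the hard instances. Section~\ref{sec:linear} treats linear convergence and compares the result with C-FISTA. Section~\ref{sec:concl} closes with some open questions.

%============================================================
\section{An Optimal Composite Optimization Algorithm}\label{sec:alg}
%============================================================
Write $\bB=(B_1,\dots,B_m)$, let $\JB$ be its Jacobian, and put $p(x):=\nabla H(\bB(x))$, so that $\nabla f(x)=\JB(x)^\top p(x)$. The assumptions of \cite{GZ23}, with the span of $\XX$ taken as the ambient space $\RR^n$, are the following.
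\begin{itemize}
\item[\bf(A0)] $H$ is $\mu$-strongly convex, $\nabla H$ is $L$-Lipschitz, and $f$ is convex on $\XX$.
\item[\bf(A1)] Each $B_i$ is $C^2$ and $\bar L_i$-Lipschitz, and has a Lipschitz gradient. We set $r:=\sum_i\bar L_i^2$.
\item[\bf(A2)] $\|\bB(x)-\bB(y)\|^2\ge\tau\|x-y\|^2$ for all $x,y$.
\item[\bf(A3)] $|p(y)^\top(\JB(x)-\JB(y))(x-y)|\le\xi\|x-y\|^2$ for all $x,y$.
\end{itemize}
In this section $\mu=\tau=0$ is allowed, so that (A2) is void. We assume $0\le\xi\le rL$ throughout, which is automatic when $\xi<\tau\mu$.

A {\it method} knows $\XX$, $R$, the constants above, a point $x^0\in\XX$, and a number $D>0$ such that $\|x^0-x^*\|\le D$ for some minimizer $x^*$. It learns about $H$ and $\bB$ only through {\it queries}: a query at $x$ returns $(f(x),\nabla f(x))$. We count queries and nothing else. All constants hidden by $O(\cdot)$ are absolute.

Our method is Algorithm~\ref{alg:outer}, an inexact accelerated proximal point scheme in the manner of \cite{G92,MS13}. Its subproblems are solved by Algorithm~\ref{alg:inner}, for which we need some notation. Given $y\in\XX$ and $s,\lambda>0$, let
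\[
\mathcal Q:=\{u\in\XX:\|u-y\|\le s\},\qquad S(u):=R(u)+\tfrac\lambda2\|u-y\|^2+I_{\mathcal Q}(u),\qquad \Phi:=f+S,
\]
where $I_{\mathcal Q}$ is the convex indicator. Let $\underline f$ be the maximum of the linearizations of $f$ at the points queried so far in the current call. These points lie in $\XX$, so $\underline f\le f$ on $\XX$. Define
\[
\gap(x):=\Phi(x)-\min(\underline f+S),\qquad \|v\|_P^2:=v^\top Pv .
\]

\begin{algorithm}[ht]
\caption{Outer method}\label{alg:outer}
\begin{algorithmic}
\STATE \textbf{Input:} $r,L,\xi,D,\varepsilon$ and $x^0\in\XX$.
\STATE \textbf{Step 0.} Set $\lambda:=64(\xi+\varepsilon/D^2)$, $K:=\lceil\sqrt{10\lambda D^2/\varepsilon}\,\rceil$, $z^0:=x^0$ and $k:=1$.
\STATE \textbf{Step 1.} Set $\alpha_k:=2/(k+1)$, $y:=(1-\alpha_k)x^{k-1}+\alpha_kz^{k-1}$ and $s:=8\alpha_kD/\sqrt K$.
\STATE \textbf{Step 2.} Call Algorithm~\ref{alg:inner} to obtain $(x,u)$. If $\|u-y\|=s$, double $s$ and repeat Step 2.
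\STATE \textbf{Step 3.} Among the points $x$ returned in this iteration, let $x^k$ minimize $F+\frac\lambda2\|\cdot-y\|^2$. With the last $u$, let $z^k$ be the projection of $z^{k-1}+(u-y)/\alpha_k$ onto $\XX$.
\STATE \textbf{Step 4.} If $k=K$, output $x^K$. Otherwise increase $k$ by one and go to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Subproblem solver}\label{alg:inner}
\begin{algorithmic}
\STATE \textbf{Input:} $y\in\XX$ and $s,\lambda,r,L$.
\STATE \textbf{Step 0.} Query $y$, set $x:=\argmin(\underline f+S)$, and query $x$.
\STATE \textbf{Step 1.} If $\gap(x)\le\lambda s^2/64$, return $x$ and $u:=\argmin(\underline f+S)$. Otherwise begin a {\it phase}: take $\eta=2^i\lambda s^2/64$, with an integer $i\ge0$, such that $\eta<\gap(x)\le2\eta$, and set
\[
q:=\lceil(rLs^2/\eta)^{1/3}\rceil,\quad \theta:=1/(4q),\quad \beta:=225\,q\eta/s^2,\quad P:=\beta I,\quad \Omega:=\RR^n .
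\]
\STATE \textbf{Step 2.} Let $c$ be the mean of the Gaussian measure $\gamma:=N(y,\frac{\eta}{8\beta}I)$ conditioned on $\Omega$. Set
\[
z:=\argmin_u\ \ip{\nabla f(x)}{u}+S(u)+\tfrac12\|u-c\|_P^2,\qquad x':=x+\theta(z-x).
\]
Query $x'$, and set $\Delta:=\nabla f(x')-\nabla f(x)$, $w:=P(c-z)+\Delta$,
\[
b:=\ip{\nabla f(x')}{z-x}+S(z)-S(x),\qquad \rho:=(1-\theta)b+\eta .
\]
\STATE \textbf{Step 3.} Apply the first of the following rules whose condition holds.
\STATE \quad {\it Descent:} if $\Phi(x')\le\Phi(x)-\theta\eta/2$, keep $P$ and $\Omega$.
\STATE \quad {\it Update:} if $\|\Delta\|_{P^{-1}}^2>\rho$, replace $P$ by $P+vv^\top$, where $v:=\Delta/\|\Delta\|_{P^{-1}}$.
\STATE \quad {\it Cut:} otherwise, replace $\Omega$ by $\Omega\cap\{u:\ip{w}{c-u}\ge0\}$.
\STATE \textbf{Step 4.} If $\Phi(x')<\Phi(x)$, set $x:=x'$. Go to Step 2 if $\gap(x)>\eta$, and to Step 1 otherwise.
\end{algorithmic}
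\end{algorithm}

Algorithm~\ref{alg:inner} borrows gap reduction from bundle-level methods \cite{Lan15} and its cuts from the center of gravity method (see \cite{NY83}). The idea that an unsuccessful step should improve a low-rank model of the curvature also appears in \cite{JM23,KOS26}.

\subsection{Discussion of Assumptions}\label{sec:disc}
Integrating (A3) along a segment gives
\begin{equation}\label{nearaffine}
\big|\ip{p(y)}{\bB(x)-\bB(y)}-\ip{\nabla f(y)}{x-y}\big|\le\tfrac\xi2\|x-y\|^2\qquad\text{for all }x,y.
\end{equation}
Thus $D_f(x,y):=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$ differs from the Bregman distance of $H$ between $\bB(x)$ and $\bB(y)$ by at most $\frac\xi2\|x-y\|^2$. The standard inequalities for $H$ \cite[Section 2.1]{N04} now yield
\begin{gather}
\tfrac{\tau\mu-\xi}{2}\|x-y\|^2\le D_f(x,y)\le\tfrac{rL+\xi}{2}\|x-y\|^2,\label{sandwich}\\
\|p(x)-p(y)\|^2\le2L\left(D_f(x,y)+\tfrac\xi2\|x-y\|^2\right).\label{coco}
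\end{gather}
The analysis of C-FISTA uses only \eqref{sandwich}. Assumption (A3) contains more information: on a ball, and within any subspace of small dimension, all gradients of $f$ nearly factor through one matrix of small Frobenius norm.

\begin{lemma}\label{lem:factor}
Let $\Pi_E$ be the orthogonal projector onto a subspace $E$ of dimension at most $q$, where $q\ge1$. For every $y$ and $s>0$ there is a matrix $A$ with $\|A\|_F^2\le r$ such that
\[
\|\Pi_E\nabla f(x)-A^\top p(x)\|\le3\xi s\sqrt q\qquad\text{whenever }\|x-y\|\le s.
\]
\end{lemma}

\begin{proof}
Let $\zeta\sim N(0,(s^2/q)\Pi_E)$ and $A:=\EE[\JB(y+\zeta)]\Pi_E$. Then $\|A\|_F^2\le r$ by (A1). Fix $x$ in the ball and put $e(u):=\ip{p(x)}{\bB(u)-\bB(x)}-\ip{\nabla f(x)}{u-x}$. By \eqref{nearaffine}, $|e(y+\zeta)|\le\xi(\|\zeta\|^2+s^2)$. As $\EE\|\zeta\|^4\le3s^4$, this random variable has $L^2$ norm at most $3\xi s^2$. Gaussian integration by parts gives
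\[
A^\top p(x)-\Pi_E\nabla f(x)=\Pi_E\,\EE\nabla e(y+\zeta)=\frac{q}{s^2}\,\EE[\zeta\,e(y+\zeta)].
\]
Pair this vector with any unit vector and apply the Cauchy--Schwarz inequality. The result is at most $(q/s^2)(s/\sqrt q)\,3\xi s^2$.
\end{proof}

\subsubsection{Example Models}
\begin{itemize}
\item If $\bB(x)=Ax-b$, then $\xi=0$ and $r=\|A\|_F^2$. Since $\mu=\tau=0$ is allowed, underdetermined group Lasso and logistic regression are covered. For affine maps \cite{GZ23} substitutes the smaller number $\|A\|^2$ for $r$. Our results, and our comparison with C-FISTA, always refer to $r$ as defined in (A1).
\item If $H$ is a smoothed maximum, with gradients in the unit simplex, and the $B_i$ are convex with $\xi$-Lipschitz gradients, then $f$ is convex and (A3) holds.
\end{itemize}

\subsection{Convergence Analysis}
We use two published facts. First, for a log-concave probability density on $\RR^n$, every half-space containing the mean has probability at least $1/e$ \cite{LV07}. Second, for a centered Gaussian measure, the measure of a finite intersection of symmetric slabs $\{a:|\ip{w_i}{a}|\le t_i\}$ is at least the product of their measures \cite{S67}.

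\begin{lemma}\label{lem:inner}
If $\lambda\ge64\xi$, then Algorithm~\ref{alg:inner} stops after $O(1+(rL/\lambda)^{1/3})$ queries.
\end{lemma}

\begin{proof}
After Step 0 we have $\gap(x)\le D_f(x,y)\le rLs^2$ by \eqref{sandwich}, and the gap never increases. So each $\eta$ is used at most once, $\xi s^2\le\eta\le rLs^2$, and $q\le2(rLs^2/\eta)^{1/3}$. By summing a geometric series, it suffices to show that a phase has $O(q)$ iterations.

{\it Descents.} A phase starts with $\Phi(x)-\min\Phi\le2\eta$, so it has at most $4/\theta=16q$ descents. Convexity of $S$ gives $\Phi(x')-\Phi(x)\le\theta b-D_f(x,x')$. In any iteration other than a descent we therefore have $0\le D_f(x,x')<\theta(b+\eta/2)$, whence
\begin{equation}\label{null}
\rho>\eta/2,\qquad D_f(x,x')\le\theta\rho/(1-\theta)\le2\theta\rho .
\end{equation}

{\it Updates.} Suppose that a phase has $q$ updates, with vectors $v_1,\dots,v_q$, and apply Lemma~\ref{lem:factor} to their span. Since $\|x-x'\|\le2\theta s$, inequalities \eqref{coco} and \eqref{null} show that in each update
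\[
\|p(x')-p(x)\|^2\le2L(2\theta\rho+2\theta^2\eta)\le6L\theta\rho .
\]
Dividing by $\|\Delta\|_{P^{-1}}>\sqrt\rho>\sqrt{\eta/2}$, we can write $v_i=A^\top a_i+e_i$ with
\[
\|a_i\|^2\le6L\theta,\qquad \|e_i\|\le6\xi s\sqrt{2q/\eta}\le6\sqrt{2q\eta}/s .
\]
Hence the matrix $V$ with columns $v_i$ has nuclear norm
\[
\|V\|_*\le\sqrt r\sqrt{6L\theta q}+6q\sqrt{2q\eta}/s\le\big(\sqrt{3/2}+6\sqrt2\big)\,q\sqrt{q\eta}/s<0.65\,q\sqrt\beta,
\]
where we used $rL\le q^3\eta/s^2$. Every update doubles $\det P$, and $\ln(1+t^2)\le t$ for $t\ge0$. Thus
\[
q\ln2=\ln\det(I+VV^\top/\beta)\le\|V\|_*/\sqrt\beta<0.65\,q,
\]
a contradiction. There are fewer than $q$ updates.

{\it Cuts.} Consider a moment at which the phase has made $t$ cuts and the gap still exceeds $\eta$. Let $\bar P$ be the current matrix, and let $\bar u\in\mathcal Q$ minimize the current function $\underline f+S$. For each earlier trial point $x'$ of the phase,
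\[
f(x')+\ip{\nabla f(x')}{\bar u-x'}+S(\bar u)\le\Phi(x')-\eta .
\]
The optimality condition for $z$ says that $w-\nabla f(x')\in\partial S(z)$. Consequently
\[
\ip{w}{z-\bar u}\ge\ip{\nabla f(x')}{z-\bar u}+S(z)-S(\bar u)\ge\ip{\nabla f(x')}{z-x'}+S(z)-S(x')+\eta\ge\rho .
\]
Also $\ip{w}{c-z}=\ip{w}{P^{-1}(w-\Delta)}\ge\frac12\|w\|^2_{P^{-1}}-\frac12\|\Delta\|^2_{P^{-1}}$. Since $P\preceq\bar P$, every cut satisfies
\[
\ip{w}{c-\bar u}\ge\tfrac12\rho+\tfrac12\|w\|_{P^{-1}}^2\ge\sqrt{\eta/2}\,\|w\|_{\bar P^{-1}},
\]
and in particular $w\neq0$. It follows that $\Omega\supseteq\bar u+\mathcal K$, where $\mathcal K$ is the intersection of the $t$ slabs $|\ip wa|\le\sqrt{\eta/2}\,\|w\|_{\bar P^{-1}}$. So $\Omega$ has an interior point and the next center $c$ is well defined.

Let $\gamma_0:=N(0,\frac\eta{8\beta}I)$ and $\gamma_1:=N(0,\frac\eta8\bar P^{-1})$. Since $\mathcal K=-\mathcal K$, Jensen's inequality gives $\gamma(\bar u+\mathcal K)\ge e^{-4\beta s^2/\eta}\gamma_0(\mathcal K)$. Comparing densities, $\gamma_0\ge\det(\bar P/\beta)^{-1/2}\gamma_1\ge2^{-q/2}\gamma_1$. Each slab extends two standard deviations on either side under $\gamma_1$, so it has measure at least $0.95$. The two facts quoted above give
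\[
e^{-900q}\,2^{-q/2}\,0.95^{\,t}\le\gamma(\Omega)\le(1-1/e)^t .
\]
Therefore $t=O(q)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume {\rm(A0)} with $\mu\ge0$, {\rm(A1)}, and {\rm(A3)} with $0\le\xi\le rL$. If $0<\varepsilon\le rLD^2$, then Algorithm~\ref{alg:outer} makes $O(\NN(\varepsilon))$ queries, all in $\XX$, and its output satisfies $F(x^K)-F(x^*)\le\varepsilon$.
\end{theorem}

\begin{proof}
Fix an iteration $k$, let $i_k$ be its number of doublings, and write $\Psi:=F+\frac\lambda2\|\cdot-y\|^2$. Suppose that a call with radius $s$ returns $(x,u)$ with $\|u-y\|=s$. We claim that
\begin{equation}\label{far}
a\in\XX,\quad\Psi(a)\le\Psi(x)\qquad\Longrightarrow\qquad\|a-y\|\ge s/2 .
\end{equation}
This is clear if $a\notin\mathcal Q$. If $a\in\mathcal Q$, strong convexity of $\underline f+S$ gives $\frac\lambda2\|a-u\|^2\le\gap(x)\le\lambda s^2/64$, and \eqref{far} follows. Applying \eqref{far} to the minimizer of $\Psi$ over $\XX$ shows that $i_k$ is finite.

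Now let $s$ and $u$ belong to the last call, so that $\lambda s^2/64=4^{i_k}\alpha_k^2\lambda D^2/K$. Since $\|u-y\|<s$, the point $u$ minimizes $\underline f+R+\frac\lambda2\|\cdot-y\|^2$ over all of $\XX$. Hence
\[
\Psi(a)\ge F(x^k)+\Big(\tfrac\lambda2\|x^k-y\|^2-\tfrac{\lambda s^2}{64}\Big)+\tfrac\lambda2\|a-u\|^2\qquad\text{for all }a\in\XX .
\]
If $i_k\ge1$, then \eqref{far} for the preceding call gives $\|x^k-y\|\ge s/4$. So in all cases the term in parentheses is at least $(4^{i_k}-2)\alpha_k^2\lambda D^2/K$.

Take $a=(1-\alpha_k)x^{k-1}+\alpha_kx^*$. Then $\|a-y\|=\alpha_k\|z^{k-1}-x^*\|$, and $\|a-u\|\ge\alpha_k\|z^k-x^*\|$ because projections are nonexpansive. With $E_k:=F(x^k)-F(x^*)$, convexity of $F$ yields
\[
\frac{E_k}{\alpha_k^2}+\frac\lambda2\|z^k-x^*\|^2+(4^{i_k}-2)\frac{\lambda D^2}{K}\le\frac{1-\alpha_k}{\alpha_k^2}E_{k-1}+\frac\lambda2\|z^{k-1}-x^*\|^2 .
\]
We have $\alpha_1=1$, and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$ for $k\ge2$. Summing over $k$,
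\[
\frac{E_K}{\alpha_K^2}+\frac{\lambda D^2}{K}\sum_{k=1}^K4^{i_k}\le\frac52\lambda D^2 .
\]
Thus $E_K\le10\lambda D^2/K^2\le\varepsilon$, and the number of calls is $\sum_k(i_k+1)\le\sum_k4^{i_k}\le5K/2$. By Lemma~\ref{lem:inner} the number of queries is $O\big(\sqrt{\lambda D^2/\varepsilon}\,(1+(rL/\lambda)^{1/3})\big)$. As $\lambda\le128\,rL$, this is $O(\NN(\varepsilon))$.
\end{proof}

%============================================================
\section{A Matching Lower Bound}\label{sec:lower}
%============================================================
Algorithm~\ref{alg:outer} discards everything it has learned about the curvature after each subproblem, and Lemma~\ref{lem:factor} loses a factor $\sqrt q$. In spite of this, its query bound cannot be improved.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $r,L,D>0$, $0\le\xi\le rL$ and $0<\varepsilon\le c\,rLD^2$. For every deterministic method which makes fewer than $c\,\NN(\varepsilon)$ queries, there is an instance of \eqref{model} on which its output $\hat x$ satisfies $F(\hat x)-F(x^*)>\varepsilon$. The instance has
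\[
\XX=\RR^n,\qquad n=O(\NN(\varepsilon)),\qquad R=0,\qquad x^0=0,\qquad\|x^*\|\le D .
\]
It satisfies {\rm(A0)--(A3)} with the given $r,L,\xi$ and some $\mu,\tau>0$, and $F$ is $(\varepsilon/D^2)$-strongly convex.
\end{theorem}

The starting point is the function $\max_{i\le N}(x_i-i)$ of Nemirovski and Yudin \cite{NY83}, which was smoothed for lower bounds by Guzm\'an and Nemirovski \cite{GN15}. Smoothing it at scale $1$ and taking $\bB(x)=x$ gives $rL$ of order $N$ and $\xi=0$. Our aim is a function which is just as hard, but has $rL=O(q)$ and $\xi=O(q^{-2})$ for a given $q\le N$. We add two more families of pieces, smoothed at scales $q$ and $q^2$. They cover a sharp piece $x_i-i$ as soon as the coordinates from $i$ onward are large, that is, only after the method has found coordinate $i$. At any one point, $\bB$ then needs to follow only $O(q)$ sharp pieces and $O(q^2)$ pieces of the middle scale.

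\subsection{A Convex Function with Three Scales}
Let $q\ge1$ be a power of two and $J\ge1$ an integer. Put $N:=Jq$ and work in $\RR^{N+q}$. Index $i$ belongs to {\it block} $b(i):=\lceil i/q\rceil$. We write $|x|_{[j]}:=\max_{i\ge j}|x_i|$.

For a Lipschitz function $g$, let $g^\natural$ be its convolution with a fixed smooth radial probability density supported in the unit ball. For convex $g$, let $\env g(x):=\min_z\{g(z)+\|x-z\|^2/(2q^2)\}$. If $g$ is convex and $\ell$-Lipschitz, this minimum is attained within distance $\ell q^2$ of $x$. The function $(\env g)^\natural$ is then convex, $C^\infty$ and $\ell$-Lipschitz, its Hessian has norm at most $q^{-2}$, and
\[
g-\ell^2q^2/2\le\env g\le(\env g)^\natural\le g+\ell .
\]
Both operations preserve evenness in any coordinate. Define
\[
h_j:=(\env|\cdot|_{[j]})^\natural,\qquad M(x):=\max\Big\{-3N,\ \max_{j\le N+q}\big(x_j-j+\tfrac12|x|_{[j]}\big)\Big\}.
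\]
The function $M$ is $\frac32$-Lipschitz. Our {\it pieces} are the convex functions
\[
\begin{array}{lll}
\text{fine:} & a_i(x):=x_i-i, & 1\le i\le N,\\[2pt]
\text{medium:} & a_j^\pm(x):=x_j-j-2+\tfrac18\big(h_j(x)\pm x_j\big),\quad & 1\le j\le N+q,\\[2pt]
\text{coarse:} & G(x):=(\env M)^\natural(x)-13q^2. &
\end{array}
\]
They satisfy
\begin{equation}\label{GM}
M-15q^2\le G\le M-13q^2+\tfrac32,\qquad \max\{x_j-j,\ a_j^\pm(x)\}\le M(x)-\tfrac14|x|_{[j]} .
\end{equation}

We combine the pieces by dual smoothing \cite{N05}. Let $\pi=(\pi_0,(\pi_j^\pm),(\pi_i))$ range over the probability vectors indexed by the pieces, and set
\begin{align}
\varphi(x)&:=\max_\pi\Big\{\pi_0G(x)+\sum_{j,\pm}\pi_j^\pm a_j^\pm(x)+\sum_{i\ge1}\pi_ia_i(x)-\Gamma(\pi)\Big\},\label{phi}\\
\Gamma(\pi)&:=\frac12\pi_0^2+\frac q2\sum_{j,\pm}(\pi_j^\pm)^2+\frac14\sum_{i\ge1}\pi_i^2+\frac14\sum_{b\ge1}\Big(\sum_{i:\,b(i)=b}\pi_i\Big)^2.\nonumber
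\end{align}
The function $\varphi$ is convex. The maximizer $\pi(x)$ is unique, so $\nabla\varphi(x)$ exists and is the $\pi(x)$-average of the gradients of the pieces. Let $\vartheta(x)$ be the multiplier of the constraint that the weights sum to one. The optimality conditions say that each piece, minus the corresponding partial derivative of $\Gamma$, is at most $\vartheta$, with equality if its weight is positive. In particular, {\it a piece with positive weight exceeds $\vartheta$}, and
\begin{equation}\label{thr}
\vartheta\ge G-1,\qquad\vartheta\ge a_i-1,\qquad\vartheta\ge\max_\pm a_j^\pm-q\ge x_j-j-3q .
\end{equation}

The next lemma says that $\varphi$ is a zero-chain in the terminology of \cite{CDHS20}.

\begin{lemma}\label{lem:chain}
Let $1\le t\le N$. If $x_j=0$ for all $j\ge t$, then $\partial_j\varphi(x)=0$ for all $j>t$.
\end{lemma}

\begin{proof}
By \eqref{thr}, $\vartheta(x)\ge-t-1$. So the fine pieces with $i>t$ and the medium pieces with $j\ge t$ have weight zero. The other fine and medium pieces are even in each coordinate beyond $t$, so their partial derivatives in these coordinates vanish at $x$.

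Suppose that $G$ has positive weight. Then $M(x)\ge13q^2-t-\frac52$ by \eqref{GM}. On the ball of radius $3q^2$ about $x$ we have $M\ge\frac{17}2q^2-t-\frac52$, whereas the terms of $M$ with $j\ge t$ are at most $\frac92q^2-t$. On this ball $M$ therefore equals the function $M_t$ obtained by deleting those terms. It follows that $\env M=\env M_t$ within distance $\frac32$ of $x$, and so $G=(\env M_t)^\natural-13q^2$ near $x$. This function is even in each coordinate beyond $t$.
\end{proof}

\subsection{Switching Off the Fine Pieces}
For $i\le N$ let $Z_i:=\{y:a_i(y)>\vartheta(y)\}$. If $y\in Z_i$, then \eqref{thr} gives $h_i(y)+|y_i|\le8(q+2)\le24q$. Since $h_i\ge\env|\cdot|_{[i]}\ge0$, and using \eqref{thr} once more, we obtain
\begin{equation}\label{Z}
|y_i|\le24q,\qquad\Big(\sum_{j\ge i}(|y_j|-24q)_+^2\Big)^{1/2}\le7q^{3/2},\qquad y_j\le j-i+27q\ \text{ for all }j .
\end{equation}
In particular, the mean of $y$ over any $q$ indices $j\ge i$ has absolute value at most $31q$. If $y'\in Z_{i'}$, the mean of $y'$ over $i+1,\dots,i+q$ is at most $i-i'+28q$. Comparing the two means gives
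\begin{equation}\label{sep}
\dist(Z_i,Z_{i'})\ge\sqrt q\,(i'-i-59q)\qquad\text{for }i<i' .
\end{equation}

For $1\le b\le J$ and $i\le N$, define the affine functions
\[
g_b(x):=\frac1q\sum_{j=bq+1}^{bq+q}(x_j-j)-3q,\qquad\ell_i:=a_i-g_{b(i)} .
\]
Then $g_b\le\vartheta$ everywhere by \eqref{thr}, and $\|\nabla g_b\|=q^{-1/2}$. The function $\ell_i$ equals $x_i$, minus the mean of $x$ over the next block, plus a constant in $[0,5q]$. Hence $|\ell_i|\le60q$ on $Z_i$.

Let $\delta_i:=\dist(\cdot,Z_i)^\natural$. This function is smooth and $1$-Lipschitz, has a bounded Hessian, and differs from the distance by at most $1$. Fix a smooth $\omega:\RR\to[0,1]$ which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and put
\[
s_i:=\frac{\delta_i^2}{4q^2\sqrt{q^2+\ell_i^2}},\qquad t_i:=\omega(s_i)\,\ell_i,\qquad\TT(x):=\{i\le N:s_i(x)<2\}.
\]
(If $Z_i$ is empty, set $t_i:=0$ and omit $i$ from $\TT(x)$.) We say that $i$ is {\it tracked} at $x$ if $i\in\TT(x)$. On $Z_i$ we have $s_i\le1/4$, so $i$ is tracked there and $t_i=\ell_i$. Differentiating,
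\begin{equation}\label{gradt}
\nabla t_i=\Big(\omega(s_i)-\frac{s_i\omega'(s_i)\ell_i^2}{q^2+\ell_i^2}\Big)\nabla\ell_i+\Big(\frac{\omega'(s_i)\ell_i}{2\sqrt{q^2+\ell_i^2}}\Big)\frac{\delta_i}{q^2}\nabla\delta_i .
\end{equation}
Both coefficients in parentheses are $O(1)$, and they vanish unless $i$ is tracked.

\begin{lemma}\label{lem:track}
The following hold for every $x$.
\begin{itemize}
\item[\rm(a)] If $i\in\TT(x)$, then $\delta_i(x)=O(q^2)$, $|\ell_i(x)|=O(q^2)$ and $\|\nabla t_i(x)\|=O(1)$.
\item[\rm(b)] For every choice of signs, $\|\sum_i\pm\nabla t_i(x)\|=O(\sqrt q)$.
\item[\rm(c)] If $y\in Z_i$, then $|\ip{\nabla t_i(x)-\nabla t_i(y)}{x-y}|=O(q^{-2})\|x-y\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{Z}, $|\ell_i(x)|\le|x_i|+36q+(\delta_i+1)/\sqrt q$. A tracked index satisfies $\delta_i^2\le8q^2(q+|\ell_i|)$, so $\delta_i^2\le8q^2(38q+|x_i|)+8q^{3/2}\delta_i$. Hence
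\begin{equation}\label{delta}
\delta_i(x)^2=O\big(q^2(q+|x_i|)\big).
\end{equation}
Since $|x_i|\le24q+\delta_i+1$, we get $\delta_i=O(q^2)$. The bounds on $\ell_i$ and $\nabla t_i$ follow.

(b) We sort the tracked indices by the size of $|x_i|$. Those with $|x_i|\le48q$ have $\delta_i=O(q^{3/2})$ by \eqref{delta}. By \eqref{sep} any two of them differ by $O(q)$, so there are $O(q)$ of them.

Next let $\nu=48q\cdot2^l$ with an integer $l\ge0$, and let $n_\nu$ count the tracked indices with $\nu<|x_i|\le2\nu$. Each has $\delta_i=O(q\sqrt\nu)$. If $i$ is the smallest of them, then \eqref{Z} gives
\[
\frac\nu2\sqrt{n_\nu}\le\Big(\sum_{j\ge i}(|x_j|-24q)_+^2\Big)^{1/2}\le\delta_i+1+7q^{3/2}=O(q\sqrt\nu).
\]
Thus $n_\nu=O(q^2/\nu)$. Summing over $l$, we find
\[
|\TT(x)|=O(q),\qquad\sum_{i\in\TT(x)}\delta_i(x)=O(q^{5/2}).
\]
Finally, $\nabla\ell_i$ is the $i$-th unit vector plus a vector of norm $q^{-1/2}$. By \eqref{gradt} the signed sum has norm $O\big(|\TT|^{1/2}+q^{-1/2}|\TT|+q^{-2}\sum_{i\in\TT}\delta_i\big)=O(\sqrt q)$.

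(c) We have $\nabla t_i(y)=\nabla\ell_i$. If $s_i(x)\le1$, then $\nabla t_i(x)=\nabla\ell_i$ too. Otherwise $\delta_i(x)>2q^{3/2}$, so $\|x-y\|\ge\delta_i(x)-1\ge\delta_i(x)/2\ge q^{3/2}$. In this case
\[
|\ip{\nabla\ell_i}{x-y}|\le|\ell_i(x)|+|\ell_i(y)|\le\frac{\delta_i(x)^2}{4q^2}+60q\le\frac{61}{q^2}\|x-y\|^2 .
\]
Also $q^{-2}\delta_i(x)\|x-y\|\le2q^{-2}\|x-y\|^2$. The claim follows from \eqref{gradt}.
\end{proof}

\subsection{A Composite Formulation}
We now fold the pieces into $O(q^2)$ components, however large $N$ is. On $Z_i$ we have $g_{b(i)}-G=a_i-G-\ell_i\ge-1-60q$, and $g_b-G$ is $\frac52$-Lipschitz. By Lemma~\ref{lem:track}(a) there is an absolute constant $\Lambda\ge1$ such that
\begin{equation}\label{Lambda}
i\in\TT(x)\qquad\Longrightarrow\qquad g_{b(i)}(x)-G(x)\ge-\Lambda q^2 .
\end{equation}
Call a medium piece $a_j^\pm$, or a block $b\le J$, {\it live} at $x$ if $a_j^\pm(x)$, respectively $g_b(x)$, exceeds $G(x)-3\Lambda q^2$.

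Suppose that one of the numbers $a\in\{x_j-j,\ a_j^\pm(x)\}$ exceeds $G(x)-3\Lambda q^2$. By \eqref{GM}, $|x|_{[j]}=O(q^2)$ and $|a-G(x)|=O(q^2)$. The first bound gives $|a+j|=O(q^2)$, and so $|G(x)+j|=O(q^2)$. If block $b$ is live, this applies to $x_j-j$ for some $bq<j\le bq+q$. Hence there is an absolute constant $\kappa\ge1$, which we take to be a power of two, such that
\begin{equation}\label{window}
|G(x)+j|\le\kappa q^2/4\ \text{ if $a_j^\pm$ is live},\qquad|G(x)+bq|\le\kappa q^2/4\ \text{ if $b$ is live}.
\end{equation}

Let $\psi$ be the convolution of $s\mapsto(s+2\Lambda q^2)_+$ with a fixed smooth even density scaled to $[-q^2,q^2]$. Then $0\le\psi'\le1$ and $\psi''=O(q^{-2})$. Moreover $\psi(s)=0$ for $s\le-3\Lambda q^2$, and $\psi(s)=s+2\Lambda q^2$ for $s\ge-\Lambda q^2$. For $1\le l\le\kappa q^2$ and $1\le d\le\kappa q$, define
\[
U_l^\pm:=\sum_{j\equiv l\ (\mathrm{mod}\ \kappa q^2)}\psi(a_j^\pm-G),\qquad V_d:=\sum_{b\equiv d\ (\mathrm{mod}\ \kappa q)}\psi(g_b-G),\qquad T_l:=\sum_{i\equiv l\ (\mathrm{mod}\ \kappa q^2)}t_i .
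\]
By \eqref{Lambda} and \eqref{window}, at any point each sum has at most one live or tracked term. The other terms vanish there together with their derivatives.

Let $W$ be a normalized Hadamard matrix of order $\kappa q^2$, that is, an orthogonal matrix with entries $\pm(\kappa q^2)^{-1/2}$. Set $\bB_1:=(q^{-1/2}U,\ V,\ WT)$ and
\begin{multline}\label{H1}
H_1(u,v,w):=\max_\pi\Big\{\sum_{l,\pm}\pi_l^\pm\big(\sqrt q\,u_l^\pm-2\Lambda q^2\big)\\
+\sum_{l\ge1}\pi_l\big(v_{b(l)}+(W^\top w)_l-2\Lambda q^2\big)-\Gamma(\pi)\Big\}.
\end{multline}
Here $\pi=(\pi_0,(\pi_l^\pm),(\pi_l))$ is a probability vector, and $\Gamma$ has the same formula as before with indices $l\le\kappa q^2$. We call the coefficient of a weight in \eqref{H1} a {\it slot}; the slot of $\pi_0$ is zero.

\begin{lemma}\label{lem:fold}
The function $H_1$ is convex with $2$-Lipschitz gradient. The map $\bB_1$ is $C^\infty$, and it is bounded together with its first two derivatives. Furthermore:
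\begin{itemize}
\item[\rm(a)] $\varphi=G+H_1\circ\bB_1$;
\item[\rm(b)] the squared Lipschitz constants of the components of $\bB_1$ have sum $O(q)$;
\item[\rm(c)] the pair $(H_1,\bB_1)$ satisfies {\rm(A3)} with a constant $O(q^{-2})$.
\end{itemize}
\end{lemma}

\begin{proof}
The gradient of $H_1$ is $\mathcal A\pi$, where $\pi$ is the maximizer and the linear map $\mathcal A$ lists the numbers $\sqrt q\,\pi_l^\pm$, the block sums of $(\pi_l)$, and $W(\pi_l)$. The quadratic form $\Gamma$ dominates $\frac14\|\mathcal A\,\cdot\|^2$, so this gradient is $2$-Lipschitz. Boundedness of $\bB_1$ and its derivatives follows from \eqref{GM} and Lemma~\ref{lem:track}(a).

(a) Fix $x$ and evaluate the slots at $\bB_1(x)$. We claim that every fine or medium piece which exceeds $\vartheta$ appears, reduced by $G$, in the slot of its residue class, and that all other fine and medium slots are at most $\vartheta-G$. Recall that $\vartheta-G\ge-1\ge-\Lambda q^2$.

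For medium slots the claim holds because $\psi(s)-2\Lambda q^2$ equals $s$ if $s\ge-\Lambda q^2$, and is at most $-\Lambda q^2$ otherwise. Consider the fine slot $l$. If no block $b\equiv b(l)$ has $g_b-G\ge-\Lambda q^2$, then by \eqref{Lambda} no index $i\equiv l$ is tracked. None of these pieces exceeds $\vartheta$, and the slot is at most $-\Lambda q^2$. Otherwise there is exactly one such block $b$. It contains exactly one index $i\equiv l$, no other index of this class is tracked, and the slot equals $g_b+t_i-G$. The number $g_b+t_i$ is a convex combination of $g_b\le\vartheta$ and $a_i$, and it equals $a_i$ when $a_i>\vartheta$. This proves the claim.

By \eqref{window}, the pieces above $\vartheta$ occupy distinct slots, and two such fine pieces share a block after folding exactly when they did before. Move the weights $\pi(x)$ to these slots, keeping $\pi_0$. This preserves $\Gamma$ and its partial derivatives at those pieces, and the remaining partial derivatives are nonnegative. So the moved weights satisfy the optimality conditions of \eqref{H1} with multiplier $\vartheta-G$. The optimal value is $\varphi(x)-G(x)$.

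(b) The functions $U_l^\pm$ and $V_d$ are $O(1)$-Lipschitz, so the first two parts of $\bB_1$ contribute $O(q^2/q)+O(q)$. Each of the $\kappa q^2$ components of $WT$ has the form $(\kappa q^2)^{-1/2}\sum_i\pm t_i$. By Lemma~\ref{lem:track}(b), they contribute $O(q)$ in total.

(c) Fix $y$. With the weights found in (a) at the point $y$,
\[
\ip{\nabla H_1(\bB_1(y))}{\bB_1(\cdot)}=\sum_{l,\pm}\pi_l^\pm U_l^\pm+\sum_{l\ge1}\pi_l\,(V_{b(l)}+T_l).
\]
The weights sum to at most one, and the Hessians of $U_l^\pm$ and $V_d$ have norm $O(q^{-2})$. It remains to treat $T_l$ when $\pi_l>0$. In that case $y\in Z_i$ for some $i\equiv l$, and the term $t_i$ is covered by Lemma~\ref{lem:track}(c). Any other term $t_{i'}$ of $T_l$ has zero gradient at $y$, and at most one has a nonzero gradient at $x$. If one does, then $b(i)$ is live at $y$ and $b(i')$ is live at $x$. By \eqref{window}, $|G(x)-G(y)|\ge\kappa q^2/2$, so $\|x-y\|\ge q^2/3$. By Lemma~\ref{lem:track}(a) this term contributes $O(\|x-y\|)=O(q^{-2})\|x-y\|^2$.
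\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $n:=2N+q$ and $\sigma_0:=1/(72N^2)$. For a matrix $Q\in\RR^{n\times(N+q)}$ with orthonormal columns, put
\[
F(x):=\varphi(Q^\top x)+\tfrac{\sigma_0}2\|x\|^2 .
\]

{\it The assumptions.} Let $C_0:=6N+32q^2$ and $B_0:=\sqrt{2G+C_0}$. By \eqref{GM}, $B_0^2\ge2q^2$. Define
\begin{align*}
\bB(x)&:=\big(B_0(Q^\top x),\ \bB_1(Q^\top x),\ \sqrt{\sigma_0}\,x\big),\\
H(u_0,u_1,u_2)&:=\tfrac12(u_0^2-C_0)+H_1(u_1)+\tfrac\mu2\|u_1\|^2+\tfrac12\|u_2\|^2-\tfrac\mu2\big\|\bB_1(Q^\top u_2/\sqrt{\sigma_0})\big\|^2 .
\end{align*}
The two terms containing $\mu$ cancel on the range of $\bB$, so $H\circ\bB=F$ by Lemma~\ref{lem:fold}(a). For sufficiently small $\mu\in(0,\frac12]$, independent of $Q$, the last term has Hessian of norm at most $\frac12$. Then (A0) holds with $L=3$. Assumption (A2) holds with $\tau=\sigma_0$. The function $B_0$ is $O(1/q)$-Lipschitz with a bounded Hessian, and $n\sigma_0\le1$, so (A1) holds with $r=O(q)$.

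For (A3), the last part of $\bB$ is linear and contributes nothing. The middle part contributes $O(q^{-2})$: for $\nabla H_1$ this is Lemma~\ref{lem:fold}(c), and for the term $\mu\bB_1$ it holds once $\mu$ is small, because $\bB_1$ and its second derivatives are bounded. For the first part, with $x,y\in\RR^{N+q}$,
\[
B_0(y)\big(\nabla B_0(x)-\nabla B_0(y)\big)=\nabla G(x)-\nabla G(y)+\frac{B_0(y)-B_0(x)}{B_0(x)}\nabla G(x),
\]
which has norm $O(q^{-2})\|x-y\|$. Altogether,
\begin{equation}\label{consts}
rL=O(q),\qquad\xi=O(q^{-2}).
\end{equation}

{\it The minimum.} At the point of $\RR^{N+q}$ with all coordinates $-6N$, every piece is at most $M=-3N$, and the squared norm is at most $72N^3$. Hence $F(x^*)\le-5N/2$. Uniform weights on the fine pieces show that $\varphi(x)\ge-\|x\|/\sqrt N-3N/2$. Thus $\frac{\sigma_0}2\|x^*\|^2\le\|x^*\|/\sqrt N$, that is, $\|x^*\|\le144N^{3/2}$.

{\it The resisting oracle.} We use the classical rotation argument \cite{NY83}. Consider a method with fewer than $N$ queries. We may assume that it queries $x^1,\dots,x^{N-1}$ and outputs $x^N$. When $x^t$ is proposed, choose the $t$-th column of $Q$ orthogonal to the earlier columns and to $x^1,\dots,x^t$. At the end choose the last $q$ columns orthogonal to the others and to $x^1,\dots,x^N$. The dimension $n$ leaves room for these choices. Then $Q^\top x^t$ vanishes from coordinate $t$ onward. By Lemma~\ref{lem:chain}, the answer at $x^t$ depends only on the first $t$ columns, so the construction is consistent. Since $(Q^\top x^N)_N=0$, placing all the weight on $a_N$ gives $F(x^N)\ge-N-\frac12$. Therefore $F(x^N)-F(x^*)\ge N$.

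{\it Scaling.} Replace $F$ by $\tilde F(x):=(2\varepsilon/N)F(144N^{3/2}x/D)$. The minimizer now has norm at most $D$, and the error is at least $2\varepsilon$. The quantities $rL$, $\xi$ and $\sigma_0$ are multiplied by $2\cdot144^2N^2\varepsilon/D^2$, so $\tilde F$ is $(576\varepsilon/D^2)$-strongly convex. Replacing $(H,\bB)$ by $(H(\cdot/t),t\bB)$ for a suitable $t>0$ gives $L$ its prescribed value without changing $rL$ or $\xi$.

For the prescribed constants, write $X:=rLD^2/\varepsilon$ and $Y:=\xi D^2/\varepsilon\le X$. By \eqref{consts} and $N=Jq$, there is an absolute constant $C\ge1$ such that the scaled instance is admissible whenever
\[
Cq^3J^2\le X\qquad\text{and}\qquad CJ^2\le Y .
\]
If $Y\ge C$, take $J:=\lfloor\sqrt{Y/C}\rfloor$ and let $q$ be the largest power of two not exceeding $(X/Y)^{1/3}$. Then $N$ is of the order $X^{1/3}Y^{1/6}$, which is the order of $\NN(\varepsilon)$.

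If $Y<C$, take $q=1$ and use the decomposition $H=F$, $\bB(x)=x$ instead. By \eqref{sandwich} and \eqref{consts}, the convex function $F$ has an $O(1)$-Lipschitz gradient. This decomposition has $\xi=0$ and $rL=O(n)=O(N)$. After scaling it is admissible whenever $C'N^3\le X$, for an absolute constant $C'$. If $c\le1/C'$, we can take $N:=\lfloor(X/C')^{1/3}\rfloor\ge1$, which is again of the order of $\NN(\varepsilon)$. In both cases $N\ge c\,\NN(\varepsilon)$ for a small absolute $c$, and $n\le3N$. \qed

\begin{remark}
Solving $\NN(\varepsilon)=k$ shows that, for $k$ above an absolute constant, the optimal error after $k$ queries has the order $D^2\big(rL/k^3+(rL)^{2/3}\xi^{1/3}/k^2\big)$. The cubic rate thus survives exactly when $\xi=O(rL/k^3)$. For $\xi=rL/k$, charging the two constants separately would predict $rLD^2/k^3$, whereas the true order is $rLD^2/k^{7/3}$.
\end{remark}

%============================================================
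\section{Linear Convergence and Comparison with C-FISTA}\label{sec:linear}
%============================================================

\begin{corollary}\label{cor:linear}
Assume the hypotheses of Theorem~\ref{thm:upper} on $H$ and $\bB$, and suppose that $F$ is $\sigma$-strongly convex on $\XX$ for a known $\sigma\in(0,rL]$. Put
\[
\NN_\sigma:=(rL/\sigma)^{1/3}(1+\xi/\sigma)^{1/6}.
\]
For $0<\varepsilon\le\sigma D^2$, accuracy $\varepsilon$ can be reached with $O(\NN_\sigma\log(2\sigma D^2/\varepsilon))$ queries. If $\sigma\le c\,rL$, then every deterministic method needs at least $c\,\NN_\sigma$ queries on some instance of this class.
\end{corollary}

\begin{proof}
Algorithm~\ref{alg:outer} with accuracy $\sigma D^2/8$ uses $O(\NN_\sigma)$ queries and returns a point within distance $D/2$ of $x^*$. Halve $D$ and repeat. For the lower bound, apply Theorem~\ref{thm:lower} with accuracy $\sigma D^2$.
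\end{proof}

Now assume the hypotheses of C-FISTA, namely (A0)--(A3) with $\tau\mu>\xi$. By \eqref{sandwich}, $F$ is strongly convex with $\sigma=\tau\mu-\xi$. The guarantee of \cite{GZ23} calls for a number of gradients per digit of order $rL/\sqrt{\sigma(rL-\xi)}\ge\sqrt{rL/\sigma}$, whereas
\[
\NN_\sigma=\sqrt{\frac{rL}{\sigma}}\,\Big(\frac{\tau\mu}{rL}\Big)^{1/6}.
\]
Since $n\tau\le\|\JB(x)\|_F^2\le r$, the ratio of the two bounds is at least of order $(nL/\mu)^{1/6}$.

\begin{remark}\label{rem:quad}
The instances of Theorem~\ref{thm:lower} have a very small product $\tau\mu$. If $\tau$ and $\mu$ are also prescribed, a lower bound follows from Nesterov's quadratic \cite{N04}; compare \cite{L23}. On $\RR^{2N}$ take $H(u,v)=\frac\mu2\|u\|^2+\frac L2\|v\|^2$ and
\[
\bB(x)=\Big(\sqrt\tau\,x,\ N\sqrt{2\tau\mu/L}\,\big(x_1-D/\sqrt N,\ x_2-x_1,\ \dots,\ x_N-x_{N-1}\big)\Big).
\]
Then $F(x^*)\le\tau\mu D^2/2$ and $\|x^*\|\le D$, while $F(x)\ge\tau\mu D^2$ if $x_N=0$. This instance and its rotations are admissible when $2N\tau+4\tau\mu N^3/L\le r$. By the resisting oracle above, any accuracy below $\tau\mu D^2/2$ requires $\lfloor\min\{r/(4\tau),(rL/(8\tau\mu))^{1/3}\}\rfloor$ queries. So the factor $\NN_\sigma$ is also of optimal order in the exact setting of C-FISTA, provided that $\xi\le\tau\mu/2$ and $L/\mu\le(r/\tau)^2$. We do not claim this outside that range.
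\end{remark}

%============================================================
\section{Conclusions}\label{sec:concl}
%============================================================
We have determined, up to absolute constants and for $0\le\xi\le rL$, the dimension-free deterministic query complexity of \eqref{model} in terms of the constants $r$, $L$ and $\xi$ introduced with C-FISTA. A Frobenius-type bound on a nonlinear inner map does speed up first-order methods, but the nonlinearity acts as a smoothness constant of size $(rL)^{2/3}\xi^{1/3}$, which can be far larger than $\xi$.

Several questions remain. The complexity with prescribed $\tau$ and $\mu$ is not settled outside the range of Remark~\ref{rem:quad}, and Corollary~\ref{cor:linear} leaves open the exact dependence on $\log(1/\varepsilon)$. Our lower bound does not cover randomized methods, or methods with separate access to $H$ and $\JB$. It would also be useful to attain the optimal query count with inexpensive steps, ideally with one Euclidean proximal mapping per query.

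\end{document}
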